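# The Price of Near-Domination: Sharp Gap-Dependent Rates for Pareto Set Identification in Vector Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $(\epsilon,\delta)$-PAC Pareto set identification with bounded means and a polyhedral ordering cone. The known gap-dependent lower bound has order $h\log(1/\delta)$, where $h$ is a sum of inverse squared gaps. The PaVeBa algorithm matches it up to logarithms on a restricted class of instances. We determine how well it can be matched in general. For every fixed cone of rank $d\ge3$, large $h$, and small $\epsilon$ and $\delta$, we find the minimax sample complexity over instances whose gap sum is at most $h$, up to cone-dependent constants. It is $h^{2-2/d}\log(1/\delta)$ when $\epsilon\le h^{-1/2}$, and the polynomial overhead persists until $\epsilon$ reaches $h^{-1/(d+1)}$. For exact identification by algorithms that are correct on all instances, we also show that Gaussian instances of characteristic time at most $h$ cost $\Theta(h^{2-2/d}+h\log(1/\delta))$ samples in the worst case. The exponents come from a sharp count of the Pareto arms that can nearly dominate a given set of arms.

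## 1 INTRODUCTION

In fixed confidence pure exploration, a learner samples arms until it can answer a question about their means with error probability at most $\delta$. For best arm identification, the sum of the inverse squared gaps determines the cost up to logarithmic factors (Even-Dar et al., 2006; Kaufmann et al., 2016).

With vector rewards, the target is the Pareto set. Auer et al. (2016) gave gap-dependent bounds for the componentwise order, and Kone et al. (2023) improved the logarithmic factors. Ararat and Tekin (2023) allowed any polyhedral ordering cone and gave a lower bound of order $H^+_\epsilon\log(1/\delta)$, where $H^+_\epsilon$ is a gap sum recalled in Section 2. Karagözlü et al. (2024) designed the elimination algorithm PaVeBa to approach this bound.

The upper and lower bounds use different gaps. The lower bound measures how far an arm is from changing its own status. The upper bound also charges a Pareto arm for nearly dominating an arm that is hard to classify. Karagözlü et al. (2024, Remark 2 and supplementary §2.7), following Auer et al., transfer these extra charges to other arms. They obtain a near match when no arm receives more than a constant number of charges, and they note that this number can grow with the number of arms. This leaves open how large the discrepancy can be in terms of $H^+_\epsilon$, and whether a better algorithm removes it.

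We answer both questions for bounded means and every polyhedral cone of rank $d\ge3$. Theorem 1 gives the best possible guarantee in terms of $H_\epsilon^+$, including its logarithmic factor, up to cone-dependent constants. The guarantee has three regimes, and for small $\epsilon$ it exceeds the known lower bound polynomially. For instance, exact identification with three objectives costs $(H_0^+)^{4/3}\log(1/\delta)$ in the worst case. The matching upper bound comes from a new algorithm. We also show that, on these classes, the bound for PaVeBa loses at most a logarithmic factor.

A second line of work measures difficulty by the characteristic time $T^*$ of Garivier and Kaufmann (2016) and aims at $T^*\log(1/\delta)$ samples as $\delta\to0$. See crepon et al. (2024) and Kone et al. (2025) for the componentwise order, and Shukla and Basu (2024) and Das et al. (2025) for cones. Under the same assumptions on the means and the cone, Theorem 2 shows that this limit hides a term of exact worst-case order $(T^*)^{2-2/d}$.

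Costs that are invisible as $\delta\to0$ are known in other problems (Simchowitz et al., 2017). The closest to ours is the cost of finding one shifted arm among many, which Chen et al. (2017a) use for general sampling problems. Our lower bounds embed such searches in a Pareto front. The new ingredient is a sharp geometric bound on how many searches, and of what size, a bounded front can hold. Direct-sum arguments that produce a logarithm like the one in Theorem 1 appear in Kalyanakrishnan et al. (2012) and Cheu et al. (2018).

## 2 PROBLEM DEFINITION

Let $C=\{\boldsymbol\xi\in\mathbb R^D: \boldsymbol W\boldsymbol\xi\ge \boldsymbol 0\}$ have nonempty interior, where $\boldsymbol W$ has irredundant unit rows $\boldsymbol w_1^{\mathsf T},\dots,\boldsymbol w_N^{\mathsf T}$. The *rank* $d$ of the cone is the dimension of the row space $V$ of $\boldsymbol W$. For a pointed cone, such as the positive orthant, $d=D$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\boldsymbol W$. Norms are Euclidean.

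An *instance* consists of a finite set $\mathcal X$ of at least two arms and means $\boldsymbol f(x)$ in the unit ball, with the vectors $\boldsymbol W\boldsymbol f(x)$ distinct. Sampling $x$ returns $\boldsymbol f(x)+\boldsymbol\eta$. The noise vectors are independent, centered and norm-subgaussian: $\mathbb P\{\|\boldsymbol\eta\|\ge t\}\le2e^{-t^2/2}$. Our lower bounds use only *Gaussian instances*, in which $\boldsymbol\eta\sim\mathcal N(\boldsymbol 0,\boldsymbol I/D)$.

The Pareto set $P^*$ consists of the arms $x$ for which no $y\ne x$ has $\boldsymbol f(y)-\boldsymbol f(x)\in C$. The gap functions of Ararat and Tekin (2023) are
$$M(x,y)=\inf\{\|\boldsymbol c\|:\boldsymbol c\in C,\ \boldsymbol f(y)-\boldsymbol f(x)+\boldsymbol c\in C\},$$
$$m(x,y)=\inf\{\|\boldsymbol c\|:\boldsymbol c\in C,\ \boldsymbol f(y)-\boldsymbol f(x)-\boldsymbol c\notin \operatorname{int}C\}.$$
For $x\notin P^*$, let $\Delta^+(x)=\Delta^{\leftrightarrow}(x)=\Delta(x)=\max_{y\in P^*}m(x,y)$. For $x\in P^*$, with $\min\emptyset=\infty$, let
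$$\Delta^+(x)=\min_{y\in P^*\setminus\{x\}}M(x,y),\qquad \Delta^{\leftrightarrow}(x)=\min_{y\in P^*\setminus\{x\}}\min\{M(x,y),M(y,x)\},$$
$$\Delta(x)=\min\Big\{\Delta^{\leftrightarrow}(x),\ \min_{y\notin P^*}\big(M(y,x)+2\Delta^+(y)\big)\Big\}.$$
The known lower bound uses $\Delta^+$, and the bound for PaVeBa uses $\Delta$. Put
$$H^+_\epsilon=\sum_{x}\max\{\Delta^+(x),\epsilon\}^{-2},\qquad H^{\leftrightarrow}=\sum_x\Delta^{\leftrightarrow}(x)^{-2}.$$

Throughout, $0\le\epsilon\le1$ and $0<\delta\le1/10$. We use the success condition of Karagözlü et al. (2024).

**Definition 1.** *A set $P$ is valid if $P^*\subseteq P$ and $\Delta^+(x)\le\epsilon$ for all $x\in P\setminus P^*$. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it returns an invalid set with probability at most $\delta$. Its number of samples is denoted by $\tau$.*

It is convenient to merge $m$ and $M$ into one signed quantity. Fix a unit vector $\boldsymbol e\in V\cap\operatorname{int}C$, and define
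$$\phi_n(\boldsymbol\xi)=\frac{\boldsymbol w_n^{\mathsf T}\boldsymbol\xi}{\boldsymbol w_n^{\mathsf T}\boldsymbol e},\qquad \phi=\min_n\phi_n,\qquad a(x,y)=\phi(\boldsymbol f(x)-\boldsymbol f(y)).$$
We call $a(x,y)$ the *margin* of $x$ over $y$. The function $\phi$ is positively homogeneous, superadditive and $\Lambda$-Lipschitz for a constant $\Lambda\ge1$. Also, $C=\{\phi\ge0\}$ and $\phi(\boldsymbol\xi+t\boldsymbol e)=\phi(\boldsymbol\xi)+t$. Superadditivity gives
$$a(x,z)\ge a(x,y)+a(y,z).\tag{1}$$

Let $g(y)=\max_{x\ne y}a(x,y)$, so that $y\in P^*$ iff $g(y)<0$. For $y\notin P^*$, (1) shows that a Pareto arm attains this maximum. We fix one and call it $y^*$. Set $u(x)=|g(x)|$ and
$$b(x)=\begin{cases}u(x),&x\notin P^*,\\ \min\big\{u(x),\ \min_{y\ne x}\max\{u(y),|a(x,y)|\}\big\},&x\in P^*.\end{cases}$$
We write $u_\epsilon=\max\{u,\epsilon\}$ and $b_\epsilon=\max\{b,\epsilon\}$. Both are $O(1)$.

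**Lemma 1.** *(i) $\Delta^+(y)\le u(y)\le\Lambda\Delta^+(y)$ for $y\notin P^*$. (ii) $\sum_xu_\epsilon(x)^{-2}\le2H^+_\epsilon$. (iii) $b(x)\asymp\Delta(x)$ for all $x$.*

All proofs are in the supplementary materials.

## 3 PARETO SEARCH WITH SHARED SCREENING

PaVeBa keeps a confidence region that is valid for every active arm. Our algorithm controls the error probability only for the undecided arms and their strongest competitors, and tolerates errors elsewhere.

For $r\le1$ and $p\le1/2$, an *$(r,p)$-estimate* $\hat{\boldsymbol f}(x)$ is the mean of $\lceil Lr^{-2}\log(1/p)\rceil$ fresh samples of $x$. It is *accurate* if $\max_n|\phi_n(\hat{\boldsymbol f}(x)-\boldsymbol f(x))|\le r$. By the subgaussian Hoeffding inequality, we can fix the constant $L$ so that this has probability at least $1-p$. The margin $\hat a$ computed from two accurate estimates is within $2r$ of $a$.

The first procedure finds a nearly best competitor for every arm of $\mathcal S$ at once. It adapts Median Elimination (Even-Dar et al., 2006) and the halving method of Kalyanakrishnan and Stone (2010).

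**Algorithm 1** SCREEN$(\mathcal S,\mathcal A,r,p)$, for $\emptyset\ne\mathcal S\subseteq\mathcal A$

Let $q=|\mathcal S|$ and $X_1=\mathcal A$. If $\mathcal A=\{y\}$, return $\hat g(y)=-\infty$. Otherwise, for $i=1,2,\dots$:

1. Take $(r_i,p_i)$-estimates of all arms in $X_i$, where $r_i=(9/10)^ir/36$ and $p_i=2^{-i}p/(10q)$.
2. If $|X_i|\le8q$, return for each $y\in\mathcal S$ the value $\hat g(y)=\max_{x\in X_i\setminus\{y\}}\hat a(x,y)$ and a maximizer $\pi(y)$.
3. Let $X_{i+1}$ consist of $\mathcal S$ and, for each $y\in\mathcal S$, the $\lceil|X_i|/(4q)\rceil$ arms $x\in X_i\setminus\{y\}$ with the largest $\hat a(x,y)$.

The second procedure has a budget of $T$ samples and gives up rather than exceed it. It divides the error probability among the rounds in proportion to their cost, an idea from the gap-entropy analysis of Chen et al. (2017b).

**Algorithm 2** SEARCH$(T,\delta)$

Let $\mathcal S_0=\mathcal A_0=\mathcal X$. For $t=0,1,\dots$:

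1. Put $r=2^{-t}$, $c_t=4^t|\mathcal A_t|$ and $\delta_t=\delta c_t/(2T)$. Give up if $c_0+\dots+c_t>T$.
2. Run SCREEN$(\mathcal S_t,\mathcal A_t,r,\delta_t)$. Reject $y\in\mathcal S_t$ if $\hat g(y)\ge3r$, and store its *witness* $\pi(y)$. Otherwise accept $y$ if $\hat g(y)\le\epsilon-3r$. Let $\mathcal S_{t+1}$ contain the remaining arms of $\mathcal S_t$.
3. If $\mathcal S_{t+1}=\emptyset$, return all accepted arms and the witnesses.
4. Take $(r,\delta_t/(16|\mathcal S_t|))$-estimates of all arms in $\mathcal A_t$. Let $\mathcal A_{t+1}$ consist of $\mathcal S_{t+1}$ and the accepted arms $x\in\mathcal A_t$ with $\hat a(x,y)\ge-2r$ for some $y\in\mathcal S_{t+1}$.

## 4 TECHNICAL ANALYSIS

**Counting Near-Dominating Arms.** For $h\ge1$, define
$$\rho=\max\{\epsilon,h^{-1/2}\},\qquad\theta=\frac{2(d-2)}{d(d-1)},\qquad \Psi(h,\epsilon)=h\max\big\{1,(h\rho^{d+1})^{-\theta}\big\}.$$
If $H_\epsilon^+\le h$ and $r\ge\rho$, then at most $2hr^2$ arms have $u(x)\le r$. Our main geometric estimate bounds the number of arms with $b(x)\le r$.

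**Proposition 1.** *Let $d\ge3$, $H^+_\epsilon\le h$ and $\rho\le r\le h^{-1/(d+1)}$. Then*
$$|\{x:b(x)\le r\}|\lesssim hr^2\,(hr^{d+1})^{-\theta}.$$

The proof separates short-range from long-range near-domination. Arms close to the arm they nearly dominate form an antichain in a small piece of a facet, and such an antichain has dimension $d-2$. An arm far from the arm it nearly dominates forces a long straight segment to lie along the Pareto front. These segments stay apart, and the front has bounded area.

The cost of SEARCH is governed by
$$Q_\delta=\sum_xb_\epsilon(x)^{-2}\log\frac{2+H^+_\epsilon b_\epsilon(x)^2}{\delta}.$$

**Proposition 2.** *If $d\ge3$ and $H^+_\epsilon\le h$, then $\sum_xb_\epsilon(x)^{-2}\lesssim\Psi(h,\epsilon)$ and $Q_\delta\lesssim\Psi(h,\epsilon)\log\frac{2+h\epsilon^2}{\delta}$.*

**Proposition 3.** *On every instance, SEARCH$(T,\delta)$ returns an invalid set with probability at most $\delta$. If $T$ exceeds a suitable constant times $Q_\delta$, then with probability at least $4/5$ it returns a valid set and every rejected arm $y$ has $a(\pi(y),y)\ge u(y)/2$.*

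**The Optimal Gap-Dependent Bound.** In the next two theorems, the infimum is over $(\epsilon,\delta)$-PAC algorithms and the supremum is over instances with any number of arms.

**Theorem 1.** *Let $d\ge3$. There are constants $h_0,\epsilon_0>0$ such that, for all $h\ge h_0$, $0\le\epsilon\le\epsilon_0$ and $\delta\le1/10$,*
$$\inf\ \sup_{H^+_\epsilon\le h}\mathbb E[\tau]\ \asymp\ \Psi(h,\epsilon)\log\frac{2+h\epsilon^2}{\delta}.$$
*The lower bound holds even if the algorithm only has to be correct on Gaussian instances with $H_\epsilon^+\le h$. The algorithm in the upper bound uses $h$ to set its budget, and is correct on every instance.*

The three regimes are as follows.

| Accuracy | Minimax sample complexity |
|---|---|
| $\epsilon\le h^{-1/2}$ | $h^{2-2/d}\log(1/\delta)$ |
| $h^{-1/2}\le\epsilon\le h^{-1/(d+1)}$ | $h\,(h\epsilon^{d+1})^{-\theta}\log(h\epsilon^2/\delta)$ |
| $\epsilon\ge h^{-1/(d+1)}$ | $h\log(h/\delta)$ |

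For $d=3$, the polynomial factors are $h^{4/3}$, $h^{2/3}\epsilon^{-4/3}$ and $h$.

**Remark 1.** By Lemma 1 and Proposition 2, the high-probability bound for PaVeBa (Karagözlü et al., 2024, Theorems 2 and 3) is $O(\Psi(h,\epsilon)\log(h/\delta))$ when $H_\epsilon^+\le h$. So on this class only its logarithm can be improved. By Theorem 1, no algorithm matches $H_\epsilon^+\log(1/\delta)$ up to logarithms without a restriction on the instances, such as the one in their Remark 2.

**The Cost Beyond the Characteristic Time.** For a Gaussian instance, $T^*$ is the infimum of $\sum_xn_x$ over weights $n_x\ge0$ such that
$$\sum_xn_x\tfrac D2\|\boldsymbol f(x)-\boldsymbol f'(x)\|^2\ge1$$
for every $\boldsymbol f':\mathcal X\to\mathbb R^D$ with a different Pareto set. Lemma 3 shows that $T^*\asymp H^{\leftrightarrow}$. With this larger benchmark the same overhead appears, but it no longer multiplies $\log(1/\delta)$.

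**Theorem 2.** *Let $d\ge3$ and $\epsilon=0$. There is a constant $h_0$ such that, for all $h\ge h_0$ and $\delta\le1/10$,*
$$\inf\ \sup_{H^{\leftrightarrow}\le h}\mathbb E[\tau]\ \asymp\ h^{2-2/d}+h\log(1/\delta).$$
*The same rate holds for the supremum over Gaussian instances with $T^*\le h$. One algorithm attains it for all $h$ without knowing $h$.*

Thus a guarantee of order $T^*\log(1/\delta)$ can hold uniformly only when $\log(1/\delta)\gtrsim(T^*)^{1-2/d}$. Unlike in Theorem 1, the lower bound here uses correctness on an instance outside the class. The upper bound combines SEARCH with the explore-then-verify scheme of Karnin (2016).

## 5 CONCLUSION

For bounded means and polyhedral cones of rank at least three, we determined the optimal worst-case sample complexity in terms of the lower-bound gaps and, for exact identification, in terms of the characteristic time. In both cases, arms that nearly dominate a hard arm cause a polynomial overhead that no algorithm avoids. Our constants depend on the cone, so the sharp dependence on the ordering complexity remains open. It would also be interesting to know whether Proposition 1 holds with a constant that does not depend on the number of facets.

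# Supplementary Materials

## S1 PROOFS FOR THE GAP ESTIMATES

### S1.1 Proof of Lemma 1

Taking $\boldsymbol c$ proportional to $\boldsymbol e$ gives the upper bounds below, and the Lipschitz property gives the lower bounds:
$$a(x,y)^+/\Lambda\le m(y,x)\le a(x,y)^+,\qquad a(x,y)^-/\Lambda\le M(y,x)\le a(x,y)^-.\tag{2}$$
This proves (i).

Let $x\in P^*$. If a Pareto arm attains $g(x)$, then $u(x)\ge\Delta^+(x)$ by (2). Otherwise some $z\notin P^*$ attains it. By (1), $a(z^*,x)\ge a(z,x)$, so necessarily $z^*=x$. Then $0=a(x,x)\ge a(x,z)+a(z,x)$ gives
$$u(x)\ge a(x,z)=u(z).\tag{3}$$
Since $z^*=x$, the map $x\mapsto z$ is injective. This proves (ii).

For (iii), it remains to treat $x\in P^*$. We compare the terms in the definitions of $b(x)$ and $\Delta(x)$.

- For $y\in P^*\setminus\{x\}$, we have $\max\{u(y),|a(x,y)|\}=|a(x,y)|\asymp M(y,x)$.
- For $y\notin P^*$, we have $a(x,y)\le u(y)$. So the same maximum equals $\max\{u(y),a(x,y)^-\}\asymp M(y,x)+2\Delta^+(y)$.
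- Finally, $u(x)\le\Lambda\Delta^+(x)$. Either $u(x)\ge\Delta^+(x)$, or by (3), $u(x)$ is at least the term for $y=z$.

Together these give (iii). □

### S1.2 Proof of Proposition 1

Margins are unchanged by projecting the means onto $V$, so assume that the means lie in $V$. We use two packing facts, valid for $0<s\le1$.

**(P1)** *Let $x,z$ be distinct Pareto arms with $u(x),u(z)>s$, and let $\boldsymbol v\in C\cap V$ be a unit vector. Then the lines $\boldsymbol f(x)+\mathbb R\boldsymbol v$ and $\boldsymbol f(z)+\mathbb R\boldsymbol v$ are at distance at least $s/\Lambda$.*

Suppose not. After exchanging $x$ and $z$ if needed, $\boldsymbol f(x)-\boldsymbol f(z)=t\boldsymbol v+\boldsymbol\zeta$ with $t\ge0$ and $\|\boldsymbol\zeta\|<s/\Lambda$. Then $a(x,z)\ge\phi(\boldsymbol\zeta)>-s$, contradicting $a(x,z)\le g(z)<-s$.

**(P2)** *An $s/\Lambda$-separated subset of the ball of radius $2$ in $V$, in which every ordered pair satisfies $\phi(\boldsymbol p-\boldsymbol p')\le2s$, has $O(s^{-(d-1)})$ points.*

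Cover the ball by $O(s^{-(d-1)})$ cylinders of radius $s$ with axes parallel to $\boldsymbol e$. Two points in one cylinder, suitably ordered, differ by $t\boldsymbol e+\boldsymbol\zeta$ with $t\ge0$ and $\|\boldsymbol\zeta\|\le2s$. The hypothesis forces $t\le2s+2\Lambda s$. Hence each cylinder contains $O(1)$ points.

Now introduce two length scales,
$$\ell=(hr^2)^{-1/(d-1)},\qquad s=(h\ell)^{-1/d}.\tag{4}$$
Direct substitution gives
$$(s/r)^2=(hr^{d+1})^{-\theta},\qquad hr^2(\ell/s)^{d-2}=\ell^{-1}s^{-(d-2)}=hs^2.\tag{5}$$
For $h^{-1/2}\le r\le h^{-1/(d+1)}$, these identities imply $r\le s\le\ell\le1$. We must show that $O(hs^2)$ arms have $b(x)\le r$.

Since $s\ge r\ge\epsilon$, Lemma 1(ii) shows that at most $2hs^2$ arms have $u(x)\le s$. It also shows that $Y=\{y:u(y)\le r\}$ has at most $2hr^2$ elements. Note that
$$a(x,y)\le r\quad\text{for all }x\in\mathcal X,\ y\in Y.\tag{6}$$

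It remains to count $Z=\{x:b(x)\le r,\ u(x)>s\}$. Every $x\in Z$ is a Pareto arm and has a *target* $y(x)\in Y$ with $|a(x,y(x))|\le r$. The vector
$$\boldsymbol\xi_x=\boldsymbol f(x)-\boldsymbol f(y(x))+r\boldsymbol e$$
satisfies $0\le\phi(\boldsymbol\xi_x)\le2r$. In particular, $\boldsymbol\xi_x\in C\cap V$.

*Case 1: $\|\boldsymbol\xi_x\|\le\ell$.* Group these arms by their target and by an index $n$ with $0\le\phi_n(\boldsymbol\xi_x)\le2r$. There are $O(hr^2)$ groups. For a given group, choose a unit vector $\boldsymbol v\in C\cap V$ with $\phi_n(\boldsymbol v)=0$, and project the vectors $\boldsymbol\xi_x$ onto $V\cap\boldsymbol v^\perp$.

The projection preserves $\phi_n$. So the images lie in a slab of width $O(s)$ inside a $(d-1)$-dimensional ball of radius $\ell$. By (P1), they are $s/\Lambda$-separated. Comparing volumes shows that the group has $O((\ell/s)^{d-2})$ arms. By (5), Case 1 contributes $O(hs^2)$ arms.

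*Case 2: $\|\boldsymbol\xi_x\|>\ell$.* The cone $C\cap V$ is generated by a constant number $J$ of unit vectors. Write $\boldsymbol\xi_x$ as a nonnegative combination of them. Some generator has coefficient at least $\ell/J$, and we group the arms by this generator.

Fix a group, with generator $\boldsymbol v$. For each of its arms $x$, take the points
$$\boldsymbol f(x)-t\boldsymbol v,\qquad t\in\{0,s,2s,\dots\}\cap[0,\ell/J].$$
Each arm gives at least $\ell/(Js)$ points. By (P1), all the points of the group are $s/\Lambda$-separated.

Let $\boldsymbol p=\boldsymbol f(x)-t\boldsymbol v$ and $\boldsymbol p'=\boldsymbol f(x')-t'\boldsymbol v$ be two of them. Then
$$\boldsymbol f(x)-\boldsymbol f(y(x'))=t\boldsymbol v+(\boldsymbol p-\boldsymbol p')+(\boldsymbol\xi_{x'}-t'\boldsymbol v)-r\boldsymbol e,$$
where $t\boldsymbol v$ and $\boldsymbol\xi_{x'}-t'\boldsymbol v$ belong to $C$. Superadditivity and (6) give $\phi(\boldsymbol p-\boldsymbol p')\le2r\le2s$.

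By (P2), there are $O(s^{-(d-1)})$ points. So the group has $O(\ell^{-1}s^{-(d-2)})=O(hs^2)$ arms. Summing over the $J$ groups completes the proof. □

### S1.3 Proof of Proposition 2

Let $s_0=h^{-1/(d+1)}$, and first consider the arms with $b_\epsilon(x)>s_0$. Those with $b_\epsilon(x)=u_\epsilon(x)$ contribute at most $2h$ to $\sum b_\epsilon^{-2}$. The others are Pareto arms with $u(x)>s_0$. By (P1) and (P2), there are $O(s_0^{-(d-1)})$ of them, so they contribute $O(s_0^{-(d+1)})=O(h)$. The contribution of all these arms to $Q_\delta$ is $O(h\log(h/\delta))$.

Arms with $b_\epsilon(x)\le s_0$ exist only if $\rho\le s_0$. By Lemma 1(ii), every arm has $b_\epsilon(x)\ge\min_yu_\epsilon(y)\ge\rho/\sqrt2$. Split these arms at the thresholds $\min\{2^k\rho,s_0\}$, $k\ge0$. By Proposition 1, they contribute to $Q_\delta$ at most a constant times
$$\sum_{k\ge0}h(h\rho^{d+1})^{-\theta}\,2^{-k\theta(d+1)}\log\frac{2+4^kh\rho^2}{\delta}\lesssim\Psi(h,\epsilon)\log\frac{2+h\epsilon^2}\delta.$$
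Here we used $\theta>0$ and $h\rho^2\le1+h\epsilon^2$. The same sum without the logarithm proves the first assertion.

It remains to absorb $h\log(h/\delta)$. If $\rho\ge h^{-1/3}$, then $\log h\lesssim\log(2+h\epsilon^2)$. Otherwise $h\rho^{d+1}\le h^{-1/3}$, so $\Psi(h,\epsilon)\ge h^{1+\theta/3}\gtrsim h\log h$. □

## S2 PROOFS FOR THE UPPER BOUNDS

### S2.1 The Screening Procedure

**Lemma 2.** *Let $|\mathcal A|\ge2$. SCREEN$(\mathcal S,\mathcal A,r,p)$ uses $O(|\mathcal A|r^{-2}\log(2|\mathcal S|/p))$ samples. With probability at least $1-p$, for every $y\in\mathcal S$, both $a(\pi(y),y)$ and $\max_{x\in\mathcal A\setminus\{y\}}a(x,y)$ are within $r$ of $\hat g(y)$.*

*Proof.* If $|X_i|>8q$, then $|X_{i+1}|\le2q+|X_i|/4\le|X_i|/2$. The sample bound follows because $(10/9)^2<2$.

Let $g_i(y)=\max_{x\in X_i\setminus\{y\}}a(x,y)$, and fix one true maximizer for each $y\in\mathcal S$. Given the past, the following both hold with probability at least $1-10qp_i$, by a union bound and Markov's inequality:

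- The estimates of the arms of $\mathcal S$ and of the true maximizers are accurate.
- Fewer than $|X_i|/(8q)$ estimates are inaccurate.

So they hold in all stages with probability at least $1-p$. Assume that they do.

In a nonfinal stage, the list kept for $y$ contains an accurately estimated arm. If the true maximizer is not on the list, that arm has at least as large an estimated margin. In either case $g_{i+1}(y)\ge g_i(y)-4r_i$.

In the final stage, $|X_i|/(8q)\le1$, so all estimates are accurate. Then $\hat g(y)$ is within $2r_i$ of both $g_i(y)$ and $a(\pi(y),y)$. The result follows from $4\sum_ir_i\le r$. □

### S2.2 Proof of Proposition 3

We analyze the run that ignores the limit on samples but keeps the test in Step 1. The actual run is a truncation of it.

*Correctness.* Call round $t$ *good* if the conclusion of Lemma 2 holds and Step 4, if executed, accurately estimates every arm of $\mathcal S_t$ and every $y^*\in\mathcal A_t$ with $y\in\mathcal S_t\setminus P^*$. Given the past, a round fails to be good with probability at most $2\delta_t$. Step 1 ensures that $\sum_t2\delta_t\le\delta$ over the executed rounds. So all of them are good with probability at least $1-\delta$.

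While rounds are good, we show by induction that $y^*\in\mathcal A_t$ for all $y\in\mathcal S_t\setminus P^*$. Suppose this holds in round $t$, and let $r=2^{-t}$. By Lemma 2, $\hat g(y)\le g(y)+r$ for all $y\in\mathcal S_t$, and $|\hat g(y)-g(y)|\le r$ if $y\notin P^*$. This has four consequences.

- No Pareto arm is rejected.
- An accepted $y\notin P^*$ has $\Delta^+(y)\le u(y)<\epsilon$.
- A rejected $y$ has $a(\pi(y),y)\ge\hat g(y)-r\ge(\hat g(y)+r)/2\ge u(y)/2$.
- If $y\in\mathcal S_{t+1}$, then $\epsilon-3r<\hat g(y)<3r$. Hence $u(y)<4r$ and $\epsilon<6r$.

For $y\in\mathcal S_{t+1}\setminus P^*$, the arm $y^*$ is undecided or accepted, and $\hat a(y^*,y)\ge g(y)-2r\ge-2r$. So $y^*\in\mathcal A_{t+1}$, which completes the induction. In particular, a set returned after good rounds is valid.

*The number of active arms.* Assume $H=H^+_\epsilon<\infty$. Let $E_t$ be the event that rounds $0,\dots,t-1$ are executed and good, and $\mathcal S_t\ne\emptyset$. Let $t_*$ be the least $t\ge0$ with $6\cdot2^{-t}\le\min_xu_\epsilon(x)$. By the fourth consequence, $E_t$ is empty for $t>t_*$.

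By that consequence and Lemma 1(ii), there is a constant $L_0$ such that $z_t=L_0H4^{-t}$ satisfies
$$|\mathcal S_t|\le z_t\ \text{ on }E_t,\qquad z_t\ge2\ \text{ for }t\le t_*.$$
For $t=0$ we use $|\mathcal X|\lesssim H$, which holds because $u_\epsilon=O(1)$.

Suppose that $E_{t+1}$ occurs, $x\in\mathcal A_{t+1}$, and the estimate of $x$ in Step 4 of round $t$ is accurate. We claim that $b_\epsilon(x)<6r$, where $r=2^{-t}$. This is immediate if $x\in\mathcal S_{t+1}$, or if $x$ is an accepted arm outside $P^*$. Otherwise $x$ is an accepted Pareto arm, and some $y\in\mathcal S_{t+1}$ has $-4r\le a(x,y)\le u(y)<4r$. Then $b(x)\le4r$, and the claim follows since $\epsilon<6r$.

Let $t(x)\le t_*$ be the least $t\ge0$ with $6\cdot2^{-t}\le b_\epsilon(x)$, so that $4^{t(x)}\asymp b_\epsilon(x)^{-2}$. By the claim, $x$ survives a good round $t\ge t(x)$ only if its estimate is inaccurate. This has conditional probability at most $1/16$. Therefore
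$$\mathbb P(E_t,\ x\in\mathcal A_t)\le16^{-(t-t(x))^+}.$$
Define $\Gamma=\sum_{t\le t_*}1_{E_t}\,c_t\log(z_t/\delta)$. Then
$$\mathbb E\Gamma\le\sum_x\sum_{t\le t_*}4^t16^{-(t-t(x))^+}\log\frac{z_t}\delta\lesssim\sum_x4^{t(x)}\log\frac{z_{t(x)}}\delta\lesssim Q_\delta.$$

*The budget.* On $E_t$, round $t$, if executed, uses at most $L_1c_t\log(z_t/\delta_t)$ samples for a constant $L_1\ge1$. We factor
$$\frac{z_t}{\delta_t}=\frac{4L_1z_t^2}{\delta}\cdot\frac{T}{2L_1z_tc_t}$$
and apply $\log z\le z$ to the second factor. The cost of the round is then at most
$$L_1c_t\log(4L_1z_t^2/\delta)+T/(2z_t).$$
Since $\sum_{t\le t_*}1/z_t\le2/3$, a run whose rounds are all good uses at most $L_2\Gamma+T/3$ samples, for a constant $L_2\ge1$. It also has $\sum_tc_t\le\Gamma$.

If $T$ exceeds a large constant times $Q_\delta$, Markov's inequality gives $\Gamma\le T/(2L_2)$ with probability at least $9/10$. So with probability at least $9/10-\delta\ge4/5$, all rounds are good and the procedure does not give up. □

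### S2.3 Upper Bound in Theorem 1

Let $T_0$ be a large constant times $\Psi(h,\epsilon)\log((2+h\epsilon^2)/\delta)$. Run SEARCH$(2^jT_0,2^{-j}\delta)$ for $j=1,2,\dots$ until a call returns a set. The error probability is at most $\delta$ on every instance.

Suppose $H_\epsilon^+\le h$. Since $Q_{2^{-j}\delta}\le2^jQ_\delta$, Propositions 2 and 3 show that each call returns with probability at least $4/5$. Thus $\mathbb E\tau\le\sum_j2^jT_05^{1-j}\lesssim T_0$. □

### S2.4 Upper Bound in Theorem 2

Given a set $P$ and witnesses $\pi$, consider the *claims*
$$a(\pi(y),y)>0\quad(y\notin P),\qquad a(x,z)<0\quad(x,z\in P,\ x\ne z).\tag{7}$$

**Lemma 3.** *For any assignment of means, (7) implies $P=P^*$. Moreover, $T^*\asymp H^{\leftrightarrow}$ on Gaussian instances.*

*Proof.* Assume (7). Arms outside $P$ are dominated. Suppose $a(x,z)\ge0$ for some $z\in P$ and $x\ne z$. Then $x\notin P$. By (1), following witnesses from $x$ never cycles, and it reaches some $x'\in P$ with $a(x',z)>0$. So $x'\ne z$, contradicting (7).

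For the upper bound on $T^*$, take $P=P^*$ and $\pi(y)=y^*$. Let $n_x$ be a large constant times the largest inverse squared margin among the claims involving $x$. By (2), $\sum_xn_x\lesssim H^{\leftrightarrow}$. Any assignment with a different Pareto set violates a claim. It therefore moves one of the two arms of that claim by at least $1/(2\Lambda)$ times its absolute margin. So these weights are feasible.

For the lower bound, raising $y\notin P^*$ along $\boldsymbol e$ by more than $u(y)$ makes it Pareto optimal. For distinct $x,z\in P^*$, either raising $x$ or lowering $z$ by more than $|a(x,z)|$ makes $z$ dominated. Hence all feasible weights satisfy $n_x\gtrsim\Delta^{\leftrightarrow}(x)^{-2}$ for every $x$. □

The algorithm proceeds in epochs $T=2,4,8,\dots$. It runs SEARCH$(T,1/10)$ with $\epsilon=0$. If this returns $(P,\pi)$, it spends at most $T$ further samples on verifying (7).

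In verification round $t=0,1,\dots$, it takes $(2^{-t},\delta/T^2)$-estimates of the arms in unconfirmed claims. A claim is confirmed when $\hat a$ has the claimed sign and $|\hat a|>2\cdot2^{-t}$. The algorithm outputs $P$ once all claims are confirmed. If either budget runs out, it starts the next epoch.

An epoch completes at most $T$ verification estimates, so all are accurate with probability at least $1-\delta/T$. Accurate estimates confirm only true claims. By Lemma 3, the total error probability is at most $\delta$.

Now let $H^{\leftrightarrow}\le h$. Then $H_0^+\le h$, and Proposition 2 gives $Q_{1/10}\lesssim h^{2-2/d}$. Suppose SEARCH succeeds as in Proposition 3 and the verification estimates are accurate. Then $P=P^*$, and a claim with margin $a$ is confirmed once $4\cdot2^{-t}<|a|$. Claims between Pareto arms that involve $x$ have $|a|\ge\Delta^{\leftrightarrow}(x)$. The claim for $y\notin P^*$ involves two arms and has $a\ge\Delta^+(y)/2$. Verification therefore needs $O(h\log(T/\delta))$ samples.

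Consequently, every epoch in which $T$ exceeds a large constant times $h^{2-2/d}+h\log(h/\delta)$ stops with probability at least $3/4$. An epoch costs at most $2T$. Summing the geometric series and using $h\log h\lesssim h^{2-2/d}$ proves the bound. □

## S3 PROOFS FOR THE LOWER BOUNDS

The noise $\mathcal N(\boldsymbol0,\boldsymbol I/D)$ is admissible. Indeed, $\|\boldsymbol\eta\|^2$ is an average of squared standard normals and $z\mapsto\cosh(t\sqrt z)$ is convex. So $\mathbb E\cosh(t\|\boldsymbol\eta\|)\le e^{t^2/2}$, and Markov's inequality gives the required tail bound. Moving a mean by a distance $\gamma$ gives Kullback–Leibler divergence $D\gamma^2/2$ per sample.

### S3.1 A Lemma on Hidden Shifts

Consider Gaussian instances indexed by $\omega\in\{0,\dots,k\}^q$, with distinct designated arms $(i,j)\in[q]\times[k]$. Suppose that changing $\omega_i$ from $0$ to $j$ moves only arm $(i,j)$, with divergence $\chi$ per sample. Suppose also that there are arms $y_1,\dots,y_q$ such that a valid set contains $y_i$ iff $\omega_i=0$.

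**Lemma 4.** *Let an algorithm have error probability at most $\delta\le1/10$ on each of these instances.*

*(i) $\max_\omega\mathbb E_\omega\tau\gtrsim qk\chi^{-1}\log(q/\delta)$.*

*(ii) If $q=1$, then $\max_{j\ne0}\mathbb E_j\tau\gtrsim\chi^{-1}(k+\log(1/\delta))$.*

*Proof.* We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Suppose two instances differ only in arm $x$, with divergence $\chi$. If an event $A$ is determined at an almost surely finite stopping time, by which $x$ has been sampled $N_x$ times, then
$$\chi\,\mathbb E N_x\ge\operatorname{kl}(\mathbb P(A),\mathbb P'(A))\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2.\tag{8}$$

(i) We may assume that all $\mathbb E_\omega\tau$ are finite. Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[k]$. Let $A_i$ be the event that the output contains $y_i$ and classifies all $y_{i'}$, $i'\ne i$, correctly. Then $\mathbb P(A_i\mid\omega_i=0)\ge1-\delta$.

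Put $p_{ij}=\mathbb P(A_i\mid\omega_i=j)$. The events $A_i\cap\{\omega_i\ne0\}$ are disjoint, and each implies an error. Hence $\sum_{i,j}p_{ij}\le2k\delta$.

Apply (8) conditionally on the other coordinates of $\omega$, and use the convexity of $\operatorname{kl}$. This gives
$$\chi\,\mathbb E[N_{(i,j)}\mid\omega_i=0]\ge0.9\log(1/p_{ij})-\log2.$$
Summing over $(i,j)$ and using Jensen's inequality,
$$\mathbb E\tau\ge\frac{qk}{2\chi}\Big(0.9\log\frac q{2\delta}-\log2\Big)\ge\frac{0.15\,qk}{\chi}\log\frac q\delta.$$

(ii) Let $A_T=\{\tau\le T,\ y_1\text{ is not output}\}$, so that $\mathbb P_0(A_T)\le\delta$ for every $T$. Take $T=\lfloor k/(8\chi)\rfloor$, and let $N_j$ count the samples of arm $(1,j)$ up to time $\min\{\tau,T\}$. By (8), Pinsker's inequality and Jensen's inequality,
$$\frac1k\sum_j\mathbb P_j(A_T)\le\delta+\frac1k\sum_j\sqrt{\chi\mathbb E_0N_j/2}\le\delta+\frac14.$$
Also $\mathbb P_j(\tau\le T)\le\mathbb P_j(A_T)+\delta$. So some $j\ne0$ has $\mathbb P_j(\tau>T)\ge1/2$, and thus $\mathbb E_j\tau\ge k/(16\chi)$.

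Finally, suppose $\mathbb E_j\tau<\infty$. Apply (8) to $A_T$ with $\mathbb P=\mathbb P_j$ and $\mathbb P'=\mathbb P_0$, and let $T\to\infty$. We obtain $\chi\mathbb E_j\tau\ge0.9\log(1/\delta)-\log2\gtrsim\log(1/\delta)$. □

### S3.2 The Hard Instances

Since the rows of $\boldsymbol W$ are irredundant, there is a unit vector $\boldsymbol v\in V$ with $\phi_1(\boldsymbol v)=0$ and $\phi_n(\boldsymbol v)>0$ for $n\ge2$. Let
$$F=\Big\{\boldsymbol\xi\in V:\sum_n\phi_n(\boldsymbol\xi)=0\Big\},\qquad F_1=\{\boldsymbol\xi\in F:\phi_1(\boldsymbol\xi)=0\}.$$
These spaces have dimensions $d-1$ and $d-2$. Since $F\cap C=\{\boldsymbol0\}$, compactness gives a constant $\kappa>0$ with
$$\phi(\boldsymbol\xi)\le-\kappa\|\boldsymbol\xi\|\quad\text{for all }\boldsymbol\xi\in F.\tag{9}$$

**Lemma 5.** *Let $d\ge3$, $h\ge1$ and $h^{-1/2}\le r\le h^{-1/(d+1)}$. Define $\ell$ and $s$ by (4), and put $q=\lceil1/\ell\rceil^{d-1}$ and $k=\lceil\ell/s\rceil^{d-2}$. Then $q\ge hr^2$ and $qk\asymp hs^2$. There are instances $\boldsymbol f_\omega$, $\omega\in\{0,\dots,k\}^q$, on arms $y_i$ and $x_{ij}$ such that:*

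*(a) Changing $\omega_i$ from $0$ to $j$ moves only $x_{ij}$, by a constant times $r$.*

*(b) All $x_{ij}$ are Pareto optimal, $y_i$ is Pareto optimal iff $\omega_i=0$, and $\Delta^+(y_i)\asymp r$.*

*(c) $H_0^+\lesssim h$. If all $\omega_i$ are nonzero, then also $H^{\leftrightarrow}\lesssim h$.*

*Proof.* The estimates for $q$ and $qk$ follow from (4) and (5). Choose constants $\lambda_1,\dots,\lambda_4>0$ in turn, each sufficiently small in terms of $\boldsymbol W$ and the previous ones.

Let $\boldsymbol z_1,\dots,\boldsymbol z_q$ form a cubic grid in $F$ with spacing $\lambda_1\ell$ and norms at most $\lambda_1\sqrt d$. Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k$ form a cubic grid in $F_1$ with spacing $\lambda_3s$ and norms at most $\lambda_3\ell\sqrt d$. Define
$$\boldsymbol f_\omega(y_i)=\boldsymbol z_i,\qquad \boldsymbol f_\omega(x_{ij})=\boldsymbol z_i+\lambda_2\ell\boldsymbol v+\boldsymbol\zeta_j\pm\lambda_4r\boldsymbol e,$$
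with the plus sign iff $\omega_i=j$. All means lie in the unit ball, and (a) holds. Using $r\le s\le\ell$, we bound every margin.

- For two arms with different indices $i$, (9) gives $a\le-\kappa\lambda_1\ell+O(\lambda_2\ell)\le-\kappa\lambda_1\ell/2$.
- For $j\ne j'$, (9) gives $a(x_{ij},x_{ij'})\le-\kappa\lambda_3s+2\lambda_4r\le-\kappa\lambda_3s/2$.
- Using the functional $\phi_2$, we get $a(y_i,x_{ij})\le-\lambda_2\ell\phi_2(\boldsymbol v)+O(\lambda_3\ell)\le-\lambda_2\ell\phi_2(\boldsymbol v)/2$.
- At $\lambda_2\ell\boldsymbol v+\boldsymbol\zeta_j$, the functional $\phi_1$ vanishes and all other $\phi_n$ are positive. Hence $a(x_{ij},y_i)=\pm\lambda_4r$, with the plus sign iff $\omega_i=j$.

No margin between distinct arms is zero, so the vectors $\boldsymbol W\boldsymbol f_\omega(x)$ are distinct. Together with (2), these bounds give (b) and $\Delta^+(x_{ij})\gtrsim s$. Thus $H_0^+\lesssim qr^{-2}+qks^{-2}\lesssim h$.

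If all $\omega_i$ are nonzero, the Pareto set consists of the $x_{ij}$ alone. Then $\Delta^{\leftrightarrow}(x_{ij})\gtrsim s$ as well, which completes (c). □

### S3.3 Lower Bound in Theorem 1

Choose a constant $L\ge1$ such that the bounds in Lemma 5(c) are at most $Lh$ and, in (b), $\Delta^+(y_i)>r/L$. Put
$$h'=h/L,\qquad r=\max\{L\epsilon,(h')^{-1/2}\}\asymp\rho.$$
We take $h_0\ge L$, so that $h'\ge1$.

*Case 1: $r\le(h')^{-1/(d+1)}$.* Apply Lemma 5 with $(h',r)$. All instances have $H^+_\epsilon\le H_0^+\le h$. A dominated $y_i$ has $\Delta^+(y_i)>\epsilon$, so a valid set contains $y_i$ iff $\omega_i=0$. Lemma 4(i) with $\chi\asymp r^2$, followed by (5), gives
$$\max_\omega\mathbb E_\omega\tau\gtrsim h'(s/r)^2\log\frac{h'r^2}\delta=h'(h'r^{d+1})^{-\theta}\log\frac{h'r^2}\delta\asymp\Psi(h,\epsilon)\log\frac{2+h\epsilon^2}\delta.$$

*Case 2: $r>(h')^{-1/(d+1)}$.* Here $r=L\epsilon$ and $h\epsilon^{d+1}\gtrsim1$, so $\Psi(h,\epsilon)\asymp h$. For $h_0$ large enough, $h\epsilon^2\ge4$. Let $q=\lfloor h\epsilon^2\rfloor-1$ and $\gamma=2\Lambda\epsilon$. Choose distinct points $\boldsymbol z_0,\dots,\boldsymbol z_q\in F$ of norm at most $\epsilon$.

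For $\omega\in\{0,1\}^q$, with $\omega_0=0$, set
$$\boldsymbol f_\omega(y_i)=\boldsymbol z_i+(1-2\omega_i)\gamma\boldsymbol e,\qquad i=0,\dots,q.$$
The means lie in the unit ball if $\epsilon_0$ is small, and $H^+_\epsilon\le(q+1)\epsilon^{-2}\le h$.

An arm with $\omega_i=1$ has $a(y_0,y_i)\ge2\gamma-2\Lambda\epsilon=\gamma$, and hence $\Delta^+(y_i)\ge2\epsilon$. By (9), the arms with $\omega_i=0$ are Pareto optimal. Lemma 4(i) with $k=1$ and $\chi\asymp\epsilon^2$ gives
$$\max_\omega\mathbb E_\omega\tau\gtrsim q\epsilon^{-2}\log(q/\delta)\asymp h\log\frac{2+h\epsilon^2}\delta.$$
Both cases use correctness only on Gaussian instances with $H_\epsilon^+\le h$. □

### S3.4 Lower Bound in Theorem 2

Apply Lemma 5 with $h'=h/L$ and $r=(h')^{-1/2}$. Then $\ell=1$, $q=1$, $k\asymp h^{1-2/d}$ and $\chi\asymp1/h$. The instances with $\omega_1\ne0$ have $H^{\leftrightarrow}\le h$. By Lemma 4(ii), one of them has
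$$\mathbb E\tau\gtrsim h^{2-2/d}+h\log(1/\delta).$$
By Lemma 3, replacing $H^{\leftrightarrow}$ with $T^*$ changes $h$ by at most a constant factor in both the upper and the lower bound. □
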